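\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\LB}{\mathcal{L}_B}
\newcommand{\LC}{\mathcal{L}_C}
\newcommand{\LG}{\mathcal{L}_G}
\newcommand{\GP}{\mathcal{G}^P}
\newcommand{\GC}{\mathcal{G}^C}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Seta}{\|\mathcal{S}^{\mathrm{DAPI}}_\eta\|_2^2}
\newcommand{\SP}{\|\mathcal{S}^{\mathrm{DAPI}}_P\|_2^2}
\newcommand{\SD}{\|\mathcal{S}^{\mathrm{DAPI}}\|_2^2}
\newcommand{\SC}{\|\mathcal{S}^{\mathrm{CAPI}}\|_2^2}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

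\title{\bf Directed Communication Relaxes the Noise-Induced Limitations\\ of Distributed Integral Control in Sparse Power Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed averaging proportional-integral (DAPI) control restores the frequency of a power network without a central coordinator, but it is sensitive to measurement noise. Flamme, Tegling and Sandberg computed the resulting power losses for identical generators that communicate symmetrically along the power lines. Per node, these losses grow like $n$ on a path and like $\log n$ on a square lattice of $n$ nodes. We study the linearized model with an arbitrary directed communication graph. For identical generators and a uniform conductance-to-susceptance ratio, we extend their formula for the noise-induced losses to a lower bound for every such graph, and determine when equality holds. We then show that directed links improve the growth rates. On every large connected network with bounded degree and with parameters in a fixed positive interval, and for every $\delta>0$, links of bounded weight and of range independent of $n$ achieve per-node losses $O(n^\delta)$. If the network contains a spanning two-dimensional lattice with both sides at least $n^\delta$, they achieve $O(1)$, which is optimal. With uniform parameters, DAPI then also beats centralized averaging by a fixed fraction at any fixed noise level. On paths, no design of bounded range and weight avoids logarithmic growth. The constructions are asymptotic, and their constants are large.
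\end{abstract}

\section{Introduction}
As generation is spread over more and smaller units, it becomes attractive to let neighboring units carry out secondary frequency control among themselves. The \emph{distributed averaging proportional-integral (DAPI)} controller \cite{SDB,ADSJ} does this by integrating the frequency error at each node and averaging the integral states over a communication graph. Its transient performance can be measured by the resistive losses incurred in maintaining synchrony \cite{TBG}. With exact measurements and uniform parameters, these losses are smaller than under droop control \cite{TASS}.

Measurement noise changes the picture. Flamme, Tegling and Sandberg \cite{FTS} derived the losses in closed form under three assumptions: identical generators, a uniform conductance-to-susceptance ratio, and a communication Laplacian proportional to the physical one. In their formula, a network mode with eigenvalue $\lambda$ contributes noise-induced losses of order $1/\lambda$. The per-node losses therefore diverge on one- and two-dimensional lattices, where \emph{centralized averaging PI (CAPI)} control eventually performs better. They proposed separate topologies for the two layers as an extension. Tegling and Sandberg \cite{TS} took this up for spatially invariant, reflection-symmetric feedback on tori. They found the same growth rates for the corresponding local error metric, unless the gains or the communication range change with the network size. Related $\mathcal H_2$ analyses, with other metrics or controllers, appear in \cite{WJZ,PSMD}.

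Symmetry is known to matter in simpler problems. The coherence limitations of \cite{BJMP} concern spatially invariant feedback, and nonsymmetric, spatially varying gains improve the scaling of vehicle strings \cite{LFJ}. Asymmetry can also accelerate consensus \cite{HB} and Markov chain sampling \cite{DHN}. These results do not carry over directly to DAPI control. Here the designer chooses only the averaging filter. It is in feedback with a given power network, and the two Laplacians need not commute.

In this paper we allow any directed communication graph. We first extend the formula of \cite{FTS} for the noise-induced losses to an inequality that holds for all such graphs, keeping the other two assumptions (Theorem~\ref{thm:formula}). It suggests that local communication forces a modal cost of order $1/\sqrt\lambda$ only. Our main result, Theorem~\ref{thm:main}, shows that this smaller cost can be nearly attained. It replaces all three assumptions of \cite{FTS} by bounds on the degrees and parameters. The table lists the best per-node noise-induced losses with links of bounded range and weight. Its undirected column assumes uniform parameters.

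\begin{center}
\begin{tabular}{lll}
\hline
Physical network & Undirected links & Directed links\\
\hline
Path or ring & $\Theta(n)$ & $O(n^\delta)$ and $\Omega(\log n)$\\
Square lattice & $\Theta(\log n)$ & $\Theta(1)$\\
$n^{1-\delta}\times n^{\delta}$ lattice, $\delta<1/2$ & $\Omega(n^{1-2\delta})$ & $\Theta(1)$\\
Any connected, bounded degree & $\Omega(n)$ in the worst case & $O(n^\delta)$\\
\hline
\end{tabular}
\end{center}
Here $\delta>0$ is arbitrary, and the range needed for $O(n^\delta)$ depends on $\delta$.

Our communication graph imitates a shear flow with many scales. That such flows accelerate spreading and dissipation is known from fluid dynamics \cite{MM,Wei,CCW}. We borrow this idea, the use of resolvent estimates from \cite{Wei}, and the use of auxiliary cross terms from the theory of hypocoercivity \cite{Villani}. The additional step is to make the estimate survive feedback through an arbitrary power network. We do so by interleaving two flows with orthogonal profiles. This provides test vectors that sum to zero over nearby pairs of nodes, and the power network responds only weakly to such vectors.

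Section~\ref{sec:setup} describes the model. Section~\ref{sec:impact} contains the lower bounds, and Section~\ref{sec:scal} the construction and the comparison with CAPI control. Section~\ref{sec:concl} concludes.

\section{Problem Setup}\label{sec:setup}
\subsection{Definitions}
The physical network $\GP$ is a connected undirected graph on $n$ nodes, with graph distance $\mathrm{dist}(i,j)$. Its lines have susceptances $b_{ij}>0$ and conductances $g_{ij}>0$, which define the Laplacians $\LB$ and $\LG$. The eigenvalues of $\LB$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and $v_1,\dots,v_n$ is any corresponding real orthonormal eigenbasis.

The communication graph $\GC$ has weights $c_{ij}\ge0$, where $c_{ij}\ne c_{ji}$ is allowed, and Laplacian $(\LC f)_i=\sum_jc_{ij}(f_i-f_j)$. It is \emph{balanced} if $\one^\top\LC=0$. It is \emph{$(r,\bar c)$-local} if all $c_{ij}\le\bar c$ and $c_{ij}=0$ whenever $\mathrm{dist}(i,j)>r$.

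We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|f\|_X^2=f^*Xf$ for $X\succeq0$. Singular values are denoted $s_1\ge s_2\ge\cdots$ and are zero beyond the dimension. We will use the inequality \cite[Theorem 3.3.16]{HJ}
\begin{equation}\label{eq:sv}
s_{i+j-1}(X_1X_2)\le s_i(X_1)\,s_j(X_2).
\end{equation}

\subsection{DAPI controlled power network}
With phase angles $\theta$, frequency deviations $\omega$ and integral states $\Omega$, the linearized closed loop is
\begin{equation}\label{eq:sys}
\dot\theta=\omega,\qquad
T\dot\omega=-D\omega-k\LB\theta+\Omega+P,\qquad
Q\dot\Omega=-(\omega+\eta)-\LC\Omega .
\end{equation}
Here $k>0$, and $T,D,Q$ are diagonal with positive entries $\tau_i,d_i,q_i$. The power fluctuation $P$ and the measurement noise $\eta$ are independent white noises with intensities $I$ and $\varepsilon^2I$.

\subsection{Performance metric}
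The expected power losses are the squared $\mathcal H_2$ norm to the output $y=\LG^{1/2}\theta$. An unstable transfer function is given the norm $\infty$. The two independent inputs contribute separately:
\[
\SD=\SP+\Seta .
\]
At a frequency $\nu>0$, define
\[
\Pi=k\LB+\jj\nu D-\nu^2T,\quad Z=\jj\nu(Q+\Pi^{-1}),\quad F=\LG^{1/2}\Pi^{-1},\quad H=(\LC+Z)^{-1}.
\]
The matrix $\Pi$ is invertible because $D\succ0$, and $H$ exists for all but finitely many $\nu$. For $P=0$ we have $\Omega=-H\eta$ and $y=F\Omega$. Whenever the norm is finite, it is therefore given by
\begin{equation}\label{eq:freq}
\Seta=\frac{\varepsilon^2}{\pi}\int_0^\infty\|FH\|_{\mathrm F}^2\,d\nu .
\end{equation}
Lower bounds on this integral are thus lower bounds on $\Seta$ without any stability hypothesis.

\section{The Impact of the Communication Layer on Performance}\label{sec:impact}
We use two assumptions, and each result states which of them it needs.

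\begin{assumption}[Bounded parameters]\label{as:b}
For a constant $\Delta\ge2$, all degrees in $\GP$ are at most $\Delta$, and $k$, all $\tau_i,d_i,q_i$ and all line parameters $b_{ij},g_{ij}$ lie in $[1/\Delta,\Delta]$.
\end{assumption}
\begin{assumption}[Uniform parameters]\label{as:u}
$T=\tau I$, $D=I$, $Q=qI$ and $\LG=\alpha\LB$.
\end{assumption}

The setting of \cite{FTS} is Assumption~\ref{as:u} together with $\LC=\gamma\LB$. We begin by dropping the latter condition.

\begin{theorem}[Performance with arbitrary communication]\label{thm:formula}
Let Assumption~\ref{as:u} hold, let $\GC$ be any directed graph, and put $\rho_i=\|\LC v_i\|$. Then
\begin{equation}\label{eq:formula}
\Seta\ge\varepsilon^2\frac{\alpha}{2k}\sum_{i=2}^n\frac1{\rho_i}\cdot\frac1{1+\varphi(\lambda_i,\rho_i)},
\qquad \varphi(\lambda,\rho):=\rho+\frac{kq^2\lambda}{q+\tau\rho},
\end{equation}
with $1/0=\infty$. If the right-hand side is finite, equality holds if and only if $\LC v_i=\rho_iv_i$ for all $i\ge2$.
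\end{theorem}
\begin{proof}
The vector $v_i$ is an eigenvector of $\Pi$ and of $Z$, with eigenvalues $p_i=k\lambda_i+\jj\nu-\tau\nu^2$ and $z_i=\jj\nu(q+1/p_i)$. Note that $\re z_i=\nu^2/|p_i|^2>0$. We have
\begin{equation}\label{eq:rows}
\|FH\|_{\mathrm F}^2=\sum_{i=2}^n\frac{\alpha\lambda_i}{|p_i|^2}\|v_i^\top H\|^2 .
\end{equation}
Put $\mu_i=v_i^\top\LC v_i\le\rho_i$. Then
\[
\|(\LC+Z)v_i\|^2=\rho_i^2+2\mu_i\re z_i+|z_i|^2\le|z_i+\rho_i|^2 .
\]
Since $v_i^\top H(\LC+Z)v_i=1$, it follows that $\|v_i^\top H\|\ge|z_i+\rho_i|^{-1}$.

For $\rho>0$, the product $p_i(z_i+\rho)$ is the value at $s=\jj\nu$ of the Hurwitz cubic $a_3s^3+a_2s^2+a_1s+a_0$ with
\[
a_3=\tau q,\quad a_2=q+\tau\rho,\quad a_1=1+\rho+qk\lambda_i,\quad a_0=k\lambda_i\rho .
\]
The reciprocal of such a cubic has squared $\mathcal H_2$ norm $a_2/(2a_0(a_1a_2-a_0a_3))$. Here $a_1-a_0a_3/a_2=1+\varphi(\lambda_i,\rho)$, so
\begin{equation}\label{eq:cubic}
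\frac1\pi\int_0^\infty\frac{\lambda_i\,d\nu}{|p_i|^2|z_i+\rho|^2}=\frac1{2k\rho\,(1+\varphi(\lambda_i,\rho))}.
\end{equation}
For $\rho=0$ the integral diverges. This proves \eqref{eq:formula}.

Since $\re z_i>0$, equality requires $\mu_i=\rho_i$, that is, $\LC v_i=\rho_iv_i$. Conversely, if this holds with all $\rho_i>0$, the modes $i\ge2$ are decoupled and stable, and every step above is an equality.
\end{proof}

\begin{rem}
For $\LC=\gamma\LB$ we have $\rho_i=\gamma\lambda_i$, and the equality case is the formula of \cite[Theorem III.1]{FTS}. A local directed Laplacian can act as a first difference, so that $\rho_i$ is of order $\sqrt{\lambda_i}$. This leaves room for improvement.
\end{rem}

\subsection{The role of the physical layer}
From now on, $K$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\Delta$.

Under Assumption~\ref{as:b} we have $\|\LB\|\le K$ and $c\LB\preceq\LG\preceq K\LB$. Moreover,
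\begin{equation}\label{eq:route}
\sum_{\mathrm{dist}(i,j)\le r}|f_i-f_j|^2\le K_r\,f^*\LB f ,
\end{equation}
where $K_r$ depends only on $r$ and $\Delta$. To see this, apply the Cauchy--Schwarz inequality along a shortest path for each pair, and note that each line lies on a bounded number of these paths.

The nodes of any connected graph with $n\ge3$ can be ordered cyclically so that consecutive nodes are at distance at most three \cite{Karaganis}. Call a numbering of the nodes \emph{admissible} if $\mathrm{dist}(i,i+1)\le3$ for all $i<n$. By \eqref{eq:route}, $K\LB$ dominates the Laplacian of the path $1,\dots,n$, whose eigenvalues are $4\sin^2(\pi i/2n)$. Hence
\begin{equation}\label{eq:lam}
\lambda_{i+1}\ge c\,(i/n)^2,\qquad 1\le i<n .
\end{equation}
Given an admissible numbering, we call $\{1,2\},\{3,4\},\dots$ the \emph{pairs}. A vector is \emph{neutral} if it sums to zero on each pair and, for odd $n$, vanishes at the unpaired node $n$. The next lemma collects the properties of the physical layer that we need.

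\begin{lemma}\label{lem:phys}
Let Assumption~\ref{as:b} hold and fix an admissible numbering. There is $K_0\ge1$, depending only on $\Delta$, such that for each $\nu>0$ some Hermitian matrix $Y\succ0$ satisfies, for all $f,g\in\mathbb C^n$:
\begin{enumerate}
\item[(i)] $\re f^*Zf\ge0$ and $\nu\|f\|^2\le\|f\|_Y^2\le K_0|f^*Zf|$;
\item[(ii)] $|g^*Zf|\le K_0\|g\|_Y\|f\|_Y$;
\item[(iii)] $\|f\|_Y^2\le K_0\nu\|f\|^2$ if $f$ is neutral;
\item[(iv)] $|\one^\top f|^2\le K_0n\|f\|_Y^2$ and $\nu\|Ff\|^2\le K_0\|f\|_Y^2$.
\end{enumerate}
In addition, $s_i(F)\le K_0\min\{n/i,1/\nu\}$ for $1\le i\le n$.
\end{lemma}
\begin{proof}
Put $\theta=\Pi^{-1}f$. From $\im\theta^*f=\nu\theta^*D\theta$ we get $\nu\|\theta\|\le\Delta\|f\|$. Thus $\|Z-\jj\nu Q\|\le\Delta$ and $\|F\|\le K/\nu$. Also,
\begin{equation}\label{eq:Zform}
f^*Zf=\jj\nu f^*Qf+\jj\nu f^*\theta,\qquad
\jj\nu f^*\theta=\nu^2\theta^*D\theta+\jj\big(\nu k\,\theta^*\LB\theta-\nu^3\theta^*T\theta\big),
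\end{equation}
so $\re f^*Zf\ge0$. For $\nu\ge2\Delta^2$ we have $|f^*Zf|\ge\nu\|f\|^2/(2\Delta)$ and $\|Z\|\le K\nu$, and all claims hold with $Y=\nu I$.

For $\nu<2\Delta^2$, define
\[
\|f\|_Y^2=\nu\|f\|^2+\Phi,\qquad \Phi=\nu^2\|\theta\|^2+\nu\,\theta^*\LB\theta .
\]
The real part in \eqref{eq:Zform} controls $\nu^2\|\theta\|^2$. It therefore also controls $\nu^3\theta^*T\theta$, the only negative term of the imaginary part. This proves (i), and also $\Phi\le K\nu|f^*\theta|$.

For (ii), write $g^*Zf=\jj\nu g^*Qf+\jj\nu(\Pi^{-1}g)^*\Pi^*\theta$, expand $\Pi^*$, and apply Cauchy--Schwarz to each term.

If $f$ is neutral, then $f^*\theta$ involves only differences of $\theta$ within pairs. By \eqref{eq:route},
\[
|f^*\theta|\le K\|f\|(\theta^*\LB\theta)^{1/2}\le K\|f\|\sqrt{\Phi/\nu}.
\]
Hence $\Phi\le K\nu\|f\|^2$, which gives (iii).

Claim (iv) follows from $\one^\top f=\one^\top(\jj\nu D-\nu^2T)\theta$ and $\|Ff\|^2=\theta^*\LG\theta$.

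Finally, $k\LB\theta=f-(\jj\nu D-\nu^2T)\theta$ shows that $\|\LB\Pi^{-1}\|\le K$. Since $\LB^{1/2}\Pi^{-1}=(\LB^+)^{1/2}\LB\Pi^{-1}$, where $\LB^+$ is the pseudoinverse, \eqref{eq:lam} gives $s_i(F)\le K\lambda_{i+1}^{-1/2}\le Kn/i$ for $i<n$. Also $s_n(F)=0$.
\end{proof}

\subsection{The role of locality and symmetry}
We can now separate the limitation caused by locality from the one caused by symmetry.

\begin{proposition}[Limitations of local communication]\label{prop:lower}
Let Assumption~\ref{as:b} hold and let $\GC$ be $(r,\bar c)$-local. With $c>0$ depending only on $\Delta,r,\bar c$:
\begin{enumerate}
\item[(a)] $\Seta\ge c\,\varepsilon^2\sum_{i\ge2}\lambda_i^{-1/2}$;
\item[(b)] if $\GC$ is undirected and Assumption~\ref{as:u} holds, then $\Seta\ge c\,\varepsilon^2\sum_{i\ge2}\lambda_i^{-1}$.
\end{enumerate}
\end{proposition}
\begin{proof}
In this proof, constants may also depend on $r$ and $\bar c$.

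(a) Cauchy--Schwarz and \eqref{eq:route} give $\|\LC f\|^2\le Kf^*\LB f$. Let $\Xi=(\LC+\jj\nu Q)\Pi+\jj\nu I$, so that $FH=\LG^{1/2}\Xi^{-1}$. For $\nu\le1$ we have $\|\Xi-k\LC\LB\|\le K\nu$, and therefore $\Xi^*\Xi\preceq K(\LB^3+\nu^2I)$. Consequently,
\[
\|FH\|_{\mathrm F}^2=\tr\big(\LG(\Xi^*\Xi)^{-1}\big)\ge c\sum_{i\ge2}\frac{\lambda_i}{\lambda_i^3+\nu^2}.
\]
The integral of the $i$th term over $(0,1)$ is $\lambda_i^{-1/2}\arctan(\lambda_i^{-3/2})\ge c\lambda_i^{-1/2}$.

(b) Let $f=Hv_i$ and $X=\LC+Y$. The real part of $f^*v_i=f^*\LC f+f^*Zf$ gives $f^*\LC f\le|f^*v_i|$. Lemma~\ref{lem:phys}(i) then gives $\|f\|_X^2\le K|v_i^\top Hv_i|$ and $\|v_i\|_X^2\le K(\mu_i+|z_i|)$. By part (ii) of the lemma,
\[
1=v_i^\top(\LC+Z)f\le K\|v_i\|_X\|f\|_X .
\]
Since $\mu_i\ge0$ and $\re z_i\ge0$, we obtain $\|v_i^\top H\|\ge|v_i^\top Hv_i|\ge c/|z_i+\mu_i|$. Insert this into \eqref{eq:rows} and use \eqref{eq:cubic} with $\rho=\mu_i$. By \eqref{eq:route}, $\mu_i\le K\lambda_i$, so that $\varphi(\lambda_i,\mu_i)\le K$, and the claim follows.
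\end{proof}

By (a), the per-node losses are always at least $c\varepsilon^2$. On a path or ring, where $\lambda_{i+1}\le K(i/n)^2$, they are at least $c\varepsilon^2\log n$. By (b), the rates $n$ and $\log n$ of \cite[Proposition IV.1]{FTS} cannot be improved by any undirected local design. On an $n_1\times n_2$ lattice, where $\lambda_2\le K/n_1^2$, part (b) gives per-node losses of at least $c\varepsilon^2n_1/n_2$.

\subsection{The role of balance}
Our designs will be balanced. This preserves stability and keeps the losses due to $P$ under control.

\begin{lemma}\label{lem:bal}
Let $\GC$ be balanced and strongly connected, and put $S_C=(\LC+\LC^\top)/2$. Then \eqref{eq:sys} is asymptotically stable modulo uniform shifts of $\theta$. Under Assumption~\ref{as:b}, $\SP\le Kn$. Under Assumption~\ref{as:u},
\begin{equation}\label{eq:sum}
\SP=\frac{\alpha}{2k}(n-1)-\frac1\pi\int_0^\infty\|FHS_C^{1/2}\|_{\mathrm F}^2\,d\nu .
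\end{equation}
\end{lemma}
\begin{proof}
The matrix $S_C$ is the Laplacian of a connected undirected graph. Use the coordinates $((k\LB)^{1/2}\theta,T^{1/2}\omega,Q^{1/2}\Omega)$, the first of which lies in $\one^\perp$. The system matrix $\mathcal A$ then satisfies
\[
\mathcal A+\mathcal A^\top=-2\,\mathrm{diag}\big(0,\;T^{-1/2}DT^{-1/2},\;Q^{-1/2}S_CQ^{-1/2}\big).
\]
Along a trajectory of constant norm, $\omega=0$, $\Omega$ is a multiple of $\one$, and $k\LB\theta=\Omega$. This forces $\Omega=\LB\theta=0$, so $\mathcal A$ is Hurwitz by LaSalle's principle.

The same identity shows that the stationary covariance is $I/2$ when $P$ has intensity $D$ and $\eta$ has intensity $S_C$. The losses caused by these two inputs therefore sum to $\tr(\LG\LB^+)/(2k)$. Under Assumption~\ref{as:u} this is \eqref{eq:sum}. Under Assumption~\ref{as:b} the sum is at most $Kn$, and $I\preceq\Delta D$ gives $\SP\le Kn$.
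\end{proof}

The steady-state objectives are preserved as well. Under a constant load, the steady state has $\omega=\bar\omega\one$ and $\bar\omega\one+\LC\Omega=0$. Multiplying by $\one^\top$ gives $\bar\omega=0$, and then all $\Omega_i$ are equal.

\section{Scalability of DAPI Control with Directed Communication}\label{sec:scal}
We now show that the bound in Proposition~\ref{prop:lower}(a) can be attained up to a factor $n^\delta$ on every network satisfying Assumption~\ref{as:b}, and up to a constant on two-dimensional lattices.

\begin{theorem}[Performance scaling with directed links]\label{thm:main}
Fix $\delta>0$ and let Assumption~\ref{as:b} hold. There are $K,r,n_0$, depending only on $\Delta$ and $\delta$, such that the following holds for $n\ge n_0$.
\begin{enumerate}
\item[(a)] There is a balanced, strongly connected, $(r,2)$-local graph $\GC$ with
\[
\tfrac1n\Seta\le K\varepsilon^2n^\delta .
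\]
\item[(b)] If $\GP$ contains a spanning $n_1\times n_2$ lattice with $n_1,n_2\ge n^\delta$, there is a balanced, strongly connected, $(20,2)$-local graph $\GC$ with
\[
\tfrac1n\Seta\le K\varepsilon^2 .
\]
\end{enumerate}
In both cases $\frac1n\SP\le K$. The graph $\GC$ depends only on $\Delta$, $\delta$ and the topology of $\GP$.
\end{theorem}

Part (b) covers square lattices, square tori and their fuzzes of fixed range. The proof occupies the next three subsections.

\subsection{Design of the communication layer}
Let $K_0$ be the constant of Lemma~\ref{lem:phys}. Let $m$ be the smallest multiple of $4$ with $m\ge1600K_0^4$, and put $\sigma=2/m$. Since $m$ depends only on $\Delta$, the constants $K$ and $c$ may depend on $m$. The constant $K_0$ does not.

Fix an admissible numbering. A \emph{layout} with $J\ge1$ levels is a partition of the nodes into cells indexed by
\[
(x,t)\in\mathbb Z_N\times\{0,\dots,M-1\},\qquad M=m^J,\quad N\ge M^2,
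\]
such that every cell contains a pair and has at most ten nodes. Thus $2NM\le n\le10NM$. Put
\[
R=N^{1/J}\ge m^2,\qquad r_l=(\sigma/R)^l\quad(1\le l\le J).
\]
In each cell select one pair, and call its members the \emph{core nodes} $(x,t,a)$, $a=\pm1$.

Write $t=\sum_{l=1}^Jt_lm^{l-1}$ in base $m$. Let $\chi_{+1}$ and $\chi_{-1}$ be the sequences on $\{0,\dots,m-1\}$ that repeat $(1,1,-1,-1)$ and $(1,-1,1,-1)$, respectively. They have mean zero and are orthogonal. Define
\[
u(t,a)=\sum_{l=1}^J\sigma^l\chi_a(t_l),\qquad\text{so that } |u|\le\tfrac12 .
\]
The communication graph has the following links.
\begin{enumerate}
\item Node $(x,t,a)$ gives the weight $1\mp u(t,a)$ to node $(x\pm1,t,a)$.
\item For $1\le t<M$, the nodes $(x,t-1,a)$ and $(x,t,a)$ are joined with weight $m^lr_l=(2/R)^l$, where $m^{l-1}$ is the largest power of $m$ dividing $t$. We call $l$ the level of this link.
\item The nodes $(x,t,1)$ and $(x,t,-1)$ are joined with weight $r_J$.
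\item Each remaining pair is assigned to the cell of its first node. Its two members are joined with weight $1$ to the two core nodes of that cell, one to each. An unpaired node is joined with weight $r_J$ to a core node of its cell.
\end{enumerate}
Only the links of type 1 are asymmetric. The graph is balanced and strongly connected, and its weights are at most $2$. Write its Laplacian as $C=S+A$, with $S$ symmetric and $A$ skew-symmetric.

For $f\in\mathbb C^n$, let $f_\kappa\in\mathbb C^{2M}$ be the unitary Fourier transform in $x$ of its core values, where $\kappa\in(2\pi/N)\mathbb Z\cap(-\pi,\pi]$. Let $\Lambda$ be the Laplacian of the links of types 2 and 3 at a fixed $x$, and let $U=\mathrm{diag}(u)$. Then
\begin{equation}\label{eq:fourier}
g^*Af=\sum_\kappa2\jj\sin\kappa\;g_\kappa^*Uf_\kappa,\qquad
\|f\|_S^2=\sum_\kappa\Big((2-2\cos\kappa)\|f_\kappa\|^2+\|f_\kappa\|_\Lambda^2\Big)+\sum_{\text{type 4}}c_{ij}|f_i-f_j|^2 .
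\end{equation}
Each $\kappa\ne0$ has a unique level $l=l(\kappa)\in\{1,\dots,J\}$ with $R^{-l}\le|\kappa|/2\pi<R^{1-l}$. Put $w_\kappa=\sigma^l|\kappa|$, so that
\begin{equation}\label{eq:w}
r_l\le w_\kappa\le2\pi Rr_l .
\end{equation}
Define the Hermitian matrix $B\succeq0$ by
\[
\|f\|_B^2=\|f\|_S^2+\sum_{\kappa\ne0}w_\kappa\|f_\kappa\|^2 .
\]
We will show that, in closed loop, $C$ damps the integral states about as well as $B$ would.

\subsection{Losses of the design}
On $\mathbb C^{2M}$, let $E_l$ be the orthogonal projection that averages over the digits $t_1,\dots,t_l$, and let $E_0=I$. Define
\[
(G_lf)(t,a)=a\sum_{a'=\pm1}a'\chi_{a'}(t_l)\,(E_lf)(t,a').
\]
This vector takes opposite values on the two members of each core pair.

\begin{lemma}\label{lem:cross}
Let $f\in\mathbb C^{2M}$, $1\le l\le J$ and $\Gamma=\sigma^lr_l^{-1/2}\|f\|\,\|f\|_\Lambda$. Then
\begin{gather}
\|(I-E_l)f\|^2\le2m\,r_l^{-1}\|f\|_\Lambda^2,\label{eq:poinc}\\
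\|G_lf\|^2\le2\|f\|^2,\qquad\|G_lf\|_\Lambda^2\le Kr_l\|f\|^2,\label{eq:G}\\
|f^*Uf|\le2\sigma^{l+1}\|f\|^2+K\Gamma,\label{eq:diag}\\
\big|(G_lf)^*Uf-\sigma^l\|f\|^2\big|\le K\Gamma.\label{eq:off}
\end{gather}
\end{lemma}
\begin{proof}
The projection $E_l$ averages over blocks of $m^l$ consecutive values of $t$. Each block is a path with $(m-1)m^{l-i}$ links of level $i$, for $i\le l$. Since $R\ge4m$, its total resistance is at most
\[
m\sum_{i\le l}m^{l-i}(R/2)^i\le2m(R/2)^l=\frac{2m}{m^lr_l}.
\]
By Cauchy--Schwarz, the squared deviation of any value from the block mean is at most this resistance times the block's contribution to $\|f\|_\Lambda^2$. Summing gives \eqref{eq:poinc}.

Let $g=G_lf$, and let $U_i$ be multiplication by $\chi_a(t_i)$, so that $U=\sum_i\sigma^iU_i$ and $\|U_i\|=1$. Since $\chi_{\pm1}$ have mean zero and are orthogonal,
\[
E_iU_iE_i=0,\quad E_{l-1}g=g,\quad E_lg=0,\quad\|g\|^2=2\|E_lf\|^2,\quad g^*U_lE_lf=\|E_lf\|^2 .
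\]
The vector $g$ is constant on blocks of length $m^{l-1}$, and the links between these blocks have weight at most $m^lr_l$. Hence $\|g\|_\Lambda^2\le(4mr_l+2r_J)\|g\|^2$, which proves \eqref{eq:G}.

Since $\sigma^ir_i^{-1/2}=(\sigma R)^{i/2}$ and $\sigma R\ge4$, \eqref{eq:poinc} implies
\begin{equation}\label{eq:geo}
\sum_{i\le l}\sigma^i\|f\|\,\|(I-E_i)f\|\le K\Gamma .
\end{equation}
For $i\le l$ we have $|f^*U_if|\le2\|f\|\,\|(I-E_i)f\|$, and for $i>l$ we have $|f^*U_if|\le\|f\|^2$. This gives \eqref{eq:diag}.

For $i<l$, we have $g^*U_iE_if=0$ because $g=E_ig$. For $i>l$, we have $g^*U_iE_lf=0$ because $U_i$ commutes with $E_l$. Therefore
\[
g^*Uf=\sigma^l\|E_lf\|^2+\sum_{i=1}^J\sigma^ig^*U_i(I-E_{\min\{i,l\}})f .
\]
Now \eqref{eq:off} follows from \eqref{eq:geo} and $0\le\|f\|^2-\|E_lf\|^2\le\|f\|\,\|(I-E_l)f\|$.
\end{proof}

The next lemma is the central estimate. It does not require $Z$ to respect the Fourier decomposition.

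\begin{lemma}\label{lem:res}
Let Assumption~\ref{as:b} hold, let $\LC=\gamma C$ with $\gamma>0$, and put $W=\gamma B+Y$. Then $\|W^{1/2}HW^{1/2}\|\le KR$ for every $\nu>0$.
\end{lemma}
\begin{proof}
We use only parts (i)--(iii) of Lemma~\ref{lem:phys}. These remain true when $Z$, $Y$ and $\nu$ are all divided by $\gamma$, so we may take $\gamma=1$. Given $f$, put $h=(C+Z)f$ and $\xi=|f^*h|$. Let
\[
\mathcal K=\{\kappa:0<|\kappa|\le\pi/2,\ w_\kappa\ge\nu\},\qquad
\Sigma=\sum_{\kappa\ne0}w_\kappa\|f_\kappa\|^2,\qquad\Sigma_1=\sum_{\kappa\in\mathcal K}w_\kappa\|f_\kappa\|^2 .
\]

\emph{Step 1: testing with $f$.} The real part of $f^*h$ gives $\|f\|_S^2\le\xi$. By \eqref{eq:fourier}, \eqref{eq:w}, \eqref{eq:diag} and Cauchy--Schwarz,
\[
|f^*Af|\le4\sigma\Sigma+K\sqrt{R\Sigma}\,\|f\|_S\le5\sigma\Sigma+KR\xi .
\]
Since $f^*Zf=f^*h-\|f\|_S^2-f^*Af$, part (i) gives $\|f\|_Y^2\le5K_0\sigma\Sigma+KR\xi$.

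A nonzero $\kappa\notin\mathcal K$ satisfies $w_\kappa<\nu$ or $w_\kappa\le2\le2-2\cos\kappa$. Hence $\Sigma\le\Sigma_1+\|f\|_Y^2+\xi$. As $5K_0\sigma\le1/2$, we conclude that
\begin{equation}\label{eq:step1}
\|f\|_Y^2\le10K_0\sigma\Sigma_1+KR\xi,\qquad\|f\|_W^2\le K\Sigma_1+KR\xi .
\end{equation}

\emph{Step 2: a neutral test vector.} Define $g$ on the core by
\[
g_\kappa=\jj\,\mathrm{sgn}(\kappa)\,G_{l(\kappa)}f_\kappa\quad(\kappa\in\mathcal K),\qquad g_\kappa=0\quad(\kappa\notin\mathcal K).
\]
Give every other paired node the value of the core node to which it is joined, and give an unpaired node the value zero. Then $g$ is neutral, and $\|g\|^2\le10\sum_\kappa\|g_\kappa\|^2\le20\Sigma_1/\nu$. Part (iii) gives
\begin{equation}\label{eq:gY}
\|g\|_Y^2\le20K_0\Sigma_1 .
\end{equation}
We bound $\|g\|_S^2$ using \eqref{eq:fourier}, \eqref{eq:w} and \eqref{eq:G}. Links of type 1 contribute at most $2\|f\|_S^2$, and links of types 2 and 3 at most $K\Sigma_1$. Among the links of type 4, only that of an unpaired node contributes, by at most $r_J\sum_\kappa\|g_\kappa\|^2\le2\Sigma_1$. Also $\sum_{\kappa\neq0} w_\kappa\|g_\kappa\|^2\le2\Sigma_1$. Altogether,
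\begin{equation}\label{eq:gW}
\|g\|_W^2\le K(\Sigma_1+\|f\|_S^2)\le K\|f\|_W^2 .
\end{equation}

\emph{Step 3: testing with $g$.} On $\mathcal K$ we have $|\kappa|\le2|\sin\kappa|\le2|\kappa|$. By \eqref{eq:off} and \eqref{eq:w},
\[
\re g^*Af=\sum_{\kappa\in\mathcal K}2|\sin\kappa|\,\re\,(G_{l(\kappa)}f_\kappa)^*Uf_\kappa\ge\Sigma_1-K\sqrt{R\Sigma_1\xi}.
\]
On the other hand, $g^*Af=g^*h-g^*Sf-g^*Zf$. By \eqref{eq:gW}, $|g^*Sf|\le K\sqrt{\Sigma_1\xi}+K\xi$. By part (ii), \eqref{eq:step1} and \eqref{eq:gY},
\[
|g^*Zf|^2\le200K_0^4\sigma\Sigma_1^2+KR\Sigma_1\xi\le\tfrac14\Sigma_1^2+KR\Sigma_1\xi ,
\]
where the last step uses the choice of $m$. Combining these bounds,
\[
\tfrac12\Sigma_1\le|g^*h|+K\sqrt{R\Sigma_1\xi}+K\xi,\qquad\text{and so}\qquad\Sigma_1\le4|g^*h|+KR\xi .
\]
With \eqref{eq:step1} and \eqref{eq:gW}, this yields
\[
\|f\|_W^2\le KR\,(|f^*h|+|g^*h|)\le KR\,\|f\|_W\,\|W^{-1/2}h\| .
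\]
Thus $C+Z$ is invertible and the claimed bound holds.
\end{proof}

\begin{lemma}\label{lem:eig}
Let $\vartheta=\log2/\log(mR)$. The eigenvalues $\beta_1\le\dots\le\beta_n$ of $B_0=B+r_J\one\one^\top/n$ satisfy
\[
\beta_i\ge cR^{-1}(i/n)^{1-\vartheta}.
\]
\end{lemma}
\begin{proof}
Fix $l\in\{1,\dots,J\}$. Consider the vectors $f$ that vanish at the unpaired node, if there is one, and satisfy $E_lf_\kappa=0$ for all $|\kappa|<2\pi R^{-l}$. There are at most $3NR^{-l}$ such $\kappa$, and $E_l$ has rank $2Mm^{-l}$. This subspace therefore has codimension at most $6NM(mR)^{-l}+1\le4n(mR)^{-l}$.

On this subspace, $\|f\|_B^2\ge cr_l\|f\|^2$. Indeed, \eqref{eq:poinc} applies to the $\kappa$ just listed, $w_\kappa\ge r_l$ holds for all other $\kappa$, and the paired nodes outside the core are attached by unit links, at most ten per core node. By the Courant--Fischer theorem,
\begin{equation}\label{eq:count}
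\beta_i\ge cr_l\quad\text{whenever } i>4n(mR)^{-l}.
\end{equation}

Next, every $f$ is within squared distance $K\|f\|_B^2/r_J$ of a constant vector. For $\kappa\ne0$ this follows from $w_\kappa\ge r_J$. For $\kappa=0$ it follows from \eqref{eq:poinc} with $l=J$ and from the links of type 3, which control the difference between the means for $a=1$ and $a=-1$. For the remaining nodes it follows because links of type 4 have weight at least $r_J$. Hence $\beta_1\ge cr_J$.

Given $i$, let $l$ be the smallest level to which \eqref{eq:count} applies, or $l=J$ if there is none. Then $\beta_i\ge cr_l$ and $i/n\le4(mR)^{1-l}$. The claim follows from $r_l=(mR)^{-l(1-\vartheta)}$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let Assumption~\ref{as:b} hold. For any layout, and $\LC=\gamma C$ with $1\le\gamma\le N$,
\begin{equation}\label{eq:upper}
\frac1n\Seta\le\frac{K\varepsilon^2R^3}{\gamma}\int_0^1\min\Big\{\frac{\log(e/\zeta)}{\zeta^{1-\vartheta}},\ \frac{R}{\gamma\zeta^3}\Big\}d\zeta\le\frac{K\varepsilon^2R^4}{\gamma}.
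\end{equation}
\end{proposition}
\begin{proof}
The system is stable by Lemma~\ref{lem:bal}, so \eqref{eq:freq} applies. Since $\gamma r_J\le1$, parts (i) and (iv) of Lemma~\ref{lem:phys} give $W\succeq c(\gamma B_0+\nu I)$ and $\|FW^{-1/2}\|^2\le K/\nu$.

Fix $i$, and write $\zeta=i/n$ and $\beta=\gamma\beta_i$. Then $s_i(W^{-1/2})^2\le K/(\beta+\nu)$. With \eqref{eq:sv} and the bound on $s_i(F)$, we obtain
\[
s_{2i-1}(FW^{-1/2})^2\le K\min\Big\{\frac1\nu,\frac1{\beta\zeta^2},\frac1{\beta\nu^2}\Big\}.
\]
Factor $FH=(FW^{-1/2})(W^{1/2}HW^{1/2})W^{-1/2}$. By Lemma~\ref{lem:res} and \eqref{eq:sv},
\[
s_{3i-2}(FH)^2\le\frac{KR^2}{\beta+\nu}\min\Big\{\frac1\nu,\frac1{\beta\zeta^2},\frac1{\beta\nu^2}\Big\}.
\]
We integrate this over $\nu>0$ in two ways. Keeping the first two entries of the minimum and splitting at $\nu=\beta\zeta^2$ and $\nu=\beta$ gives at most $KR^2\log(e/\zeta)/\beta$. Keeping the last two and using $\beta+\nu\ge\beta$ gives at most $KR^2/(\beta^2\zeta)$.

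Now use $\|FH\|_{\mathrm F}^2\le3\sum_{i=1}^ns_{3i-2}(FH)^2$ and Lemma~\ref{lem:eig}. The resulting summand is a decreasing function of $\zeta$, so its average over $i$ is at most its integral over $(0,1)$. This is the first inequality. The second follows from
\[
\int_0^1\zeta^{\vartheta-1}\log(e/\zeta)\,d\zeta=\vartheta^{-1}+\vartheta^{-2}\le KR.\qedhere
\]
\end{proof}

\subsection{Scaling with network size}
It remains to find layouts with small $R$ in which linked cells are physically close.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We take $\LC=C$. The bound on $\SP$ is then given by Lemma~\ref{lem:bal}.

(a) Number the nodes along a cyclic order in which consecutive nodes are at distance at most three. Let $J=\lceil4/\delta\rceil$, $M=m^J$ and $N=\lfloor n/(3M)\rfloor$. For large $n$ we have $N\ge M^2$ and $3NM\le n\le6NM$. Cut the sequence $1,\dots,n$ into $NM$ consecutive segments of three to six nodes, numbered from zero, and let segment $xM+t$ be the cell $(x,t)$. Any three consecutive nodes contain a pair, so this is a layout.

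Linked nodes are at most $6(M+1)$ steps apart in the cyclic order, so the range is at most $r=18(M+1)$. Finally, $R^4\le n^{4/J}\le n^\delta$, and \eqref{eq:upper} gives the claim.

(b) Necessarily $\delta\le1/2$. Number the lattice row by row, in alternating directions. Let $M=m^J$ be the largest power of $m$ not exceeding $n^{\delta/2}$, and put
\[
n_1'=\lfloor n_1/3\rfloor,\qquad n_2'=M\lfloor n_2/M\rfloor,\qquad N=n_1'n_2'/M .
\]
Divide the columns into $n_1'$ consecutive groups of three to five, and the rows into $n_2'$ consecutive groups of one or two. Each of the resulting cells contains a pair and has at most ten nodes.

Along each axis, list the groups in the cyclic order $0,2,4,\dots,5,3,1$. This labels the cells by $\mathbb Z_{n_1'}\times\mathbb Z_{n_2'}$, and cyclically adjacent labels belong to groups at most two apart. Now wind a helix around this torus:
\[
(x,t)\longmapsto\big(x\bmod n_1',\ (t+\lfloor xM/n_1'\rfloor)\bmod n_2'\big).
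\]
The map is well defined for $x\in\mathbb Z_N$. It is a bijection, because increasing $x$ by $n_1'$ fixes the first coordinate and shifts the second by exactly $M$.

For large $n$ we have $N\ge n/(10M)\ge M^2$, so this is a layout. We also have $M\le n_1'$, so a unit change of $x$ or $t$ changes each label by at most one. Linked core nodes are thus at most $14$ columns and $5$ rows apart. Links of type 4 have length at most $6$. Hence the range is at most $20$.

Finally, $J\ge\delta\log n/(4\log m)$ for large $n$, so that
\begin{equation}\label{eq:R}
R\le n^{1/J}\le m^{4/\delta}.
\end{equation}
The claim follows from \eqref{eq:upper}.
\end{proof}

\subsection{Comparison with centralized control}
Under Assumption~\ref{as:u}, CAPI control has the losses $\SC=\frac{\alpha}{2k}(n-1)$ at every noise level \cite[Theorem III.1]{FTS}. The sufficient condition given in \cite{FTS} for DAPI to do better is $\gamma>\varepsilon^2/\lambda_2$, which grows with the network. By Proposition~\ref{prop:lower}(b), undirected designs of bounded range and weight lose to CAPI on all large square lattices. Directed links reverse this conclusion.

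\begin{theorem}\label{thm:capi}
Let Assumptions~\ref{as:b} and~\ref{as:u} hold, and let $\GP$ and the Laplacian $C$ be as in Theorem~\ref{thm:main}(b). For every $\varepsilon>0$ there are $\gamma\ge1$, $c_0>0$ and $n_0$, depending only on $\Delta,\delta,\varepsilon$, such that $\LC=\gamma C$ gives
\[
\SD\le(1-c_0)\,\SC\qquad\text{for all } n\ge n_0 .
\]
\end{theorem}
\begin{proof}
In this proof, constants may also depend on $\delta$. Let $1\le\gamma\le N$. By \eqref{eq:R}, $R$ is bounded and $\vartheta\ge\vartheta_0>0$. Then \eqref{eq:upper} gives $\Seta\le\varepsilon^2n\,\psi(\gamma)/\gamma$, where
\[
\psi(\gamma)=K\int_0^1\min\{\zeta^{\vartheta_0-1}\log(e/\zeta),\ \gamma^{-1}\zeta^{-3}\}\,d\zeta .
\]
By dominated convergence, $\psi(\gamma)\to0$ as $\gamma\to\infty$.

We next bound the integral in \eqref{eq:sum}, where $S_C=\gamma S$, from below. Under Assumption~\ref{as:u}, the matrices $F,H,S$ leave $\one^\perp$ invariant. We restrict them to this subspace, on which $F$ is invertible.

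Since $\tr S\ge4NM\ge2n/5$ and $\|S\|\le K$, at least $cn$ eigenvalues of $S$ exceed $1/5$. For a small constant $c_1>0$, large $n$ and $i=\lceil c_1n\rceil$, we therefore have $s_{2i-1}(S^{1/2})\ge c$. For $\nu\in[1,2]$ we have $\|H^{-1}\|\le K\gamma$, and $s_i(F^{-1})\le K\lambda_{i+1}^{-1/2}\le K$ by \eqref{eq:lam}. Applying \eqref{eq:sv} to $S^{1/2}=H^{-1}F^{-1}(FHS^{1/2})$ gives $s_i(FHS^{1/2})\ge c/\gamma$. Thus $\|FHS_C^{1/2}\|_{\mathrm F}^2\ge cn/\gamma$ on $[1,2]$.

By \eqref{eq:sum}, there is a constant $c_2>0$, independent of $\gamma$ and $n$, with
\[
\SD\le\SC-\frac n\gamma\big(c_2-\varepsilon^2\psi(\gamma)\big).
\]
Choose $\gamma$ so that $\varepsilon^2\psi(\gamma)\le c_2/2$, and then $n_0$ so that $N\ge\gamma$ for $n\ge n_0$. Since $\SC\le Kn$, the claim follows.
\end{proof}

\section{Conclusions}\label{sec:concl}
We have studied the noise-induced losses of linearized DAPI control with directed communication. On bounded-degree networks with bounded parameters, much of the growth found in \cite{FTS,TS} is due to the symmetry of the averaging filter. Local directed links reduce the per-node losses to $O(n^\delta)$ on every such network, and to a constant on two-dimensional lattices whose sides are at least $n^\delta$. In the latter case, with uniform parameters, DAPI keeps an advantage over CAPI with gains that stay bounded as the network grows.

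Several limitations remain. The communication graph is laid out for the given network, and only the bounds on its range and weights are independent of $n$. The constants are large, and the range in Theorem~\ref{thm:main}(a) is exponential in $1/\delta$, so we make no claim about networks of practical size. On paths we have shown that the growth exponent can be made arbitrarily small and that bounded per-node losses are impossible. We have not determined the optimal growth for a given range.

\end{document}
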